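\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{On the Neural Tangent Kernel of Randomly Pruned Networks:\\ A Proof by Forward Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Wang showed that a wide ReLU network, pruned at random and rescaled, has nearly the same neural tangent kernel (NTK) as the dense network. We give a short, self-contained proof. It rests on the fact that $\|B^\top w\|$ and $\|Bv\|$ have the same distribution when $w$ and $v$ are standard Gaussian vectors. Taking $w$ to be the output weights, this identity replaces backpropagation by the forward propagation of a random tangent vector. What remains is one induction over the layers, using a planar Gaussian integral and Bernstein's inequality. The proof gives both the infinite-width limit and the finite-width bound. It also removes the $1/\alpha^2$ term from the required width, where $\alpha$ is the probability of keeping a weight, which answers a question of Yang and Wang.
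\end{abstract}

\section{INTRODUCTION}

How much of a network's behavior survives when most of its weights are deleted at random? For wide networks, a natural quantity to examine is the neural tangent kernel of \citet{jacot}, which governs gradient descent near initialization. \citet{yw} proved that this kernel survives. Suppose a ReLU network has $L$ hidden layers, and each weight after the input layer is kept with probability $\alpha$ and rescaled. Their theorem says that its NTK is within $(L+1)\eps$ of the dense limit, with high probability, once the width is
\begin{equation}\label{eq:old}
\widetilde\Omega\left(\max\left(\frac{L^6}{\alpha\eps^4},\ \frac{L^2}{\alpha^2\eps^2}\right)\right).
\end{equation}

Most of their proof concerns the backward pass, which reuses the weights of the forward pass. Following \citet{arora}, they condition on the forward pass and split each row of weights into a dependent and an independent part. The independent part needs a Gaussian chaos inequality and two matrix norm estimates. The dependent part needs a family of auxiliary ``pseudo-networks'', one for each column of each hidden mask, and it produces the second term of \eqref{eq:old}. The forward pass is much easier, because each layer meets weights that have not yet been used. This suggests a question:
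\begin{quote}
\textit{Can the tangent kernel be controlled by a forward pass alone?}
\end{quote}

It can. The gradient with respect to the hidden weights is $J^\top w$, where $J$ is the Jacobian of the last hidden layer and $w$ is the Gaussian vector of output weights. Its norm has the same law as the norm of $Jv$, for a Gaussian direction $v$ in parameter space, and $Jv$ is computed from the input upward. Polarization then handles two inputs. This has two consequences.
\begin{itemize}
\item \textbf{Asymptotic limit.} Theorem~\ref{thm:limit} recovers the infinite-width limit of the pruned NTK, without assuming that backpropagation uses independent weights.
\item \textbf{Non-asymptotic bound.} Theorem~\ref{thm:main} proves the finite-width theorem, for unequal widths, with only the first term of \eqref{eq:old}. The proof uses no splitting of the weights, chaos inequality, matrix norm bound or pseudo-network. The only result it quotes is Bernstein's inequality for independent real random variables.
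\end{itemize}

\subsection{Related Work}

\textbf{Kernels of Sparse Networks.}
The theorems reproved here are due to \citet{yw}. Earlier, \citet{golubeva} compared the Gaussian process kernels of sparse and dense networks with one hidden layer. \citet{pham} recover the infinite-width limit for random pruning as the constant case of a kernel attached to a graphon.

\textbf{Concentration of the Dense NTK.}
The argument of \citet{jacot} is a forward recursion in which the widths tend to infinity one after another. \citet{arora} and \citet{yang} treat the reuse of weights by Gaussian conditioning, at finite width and asymptotically, respectively. For dense networks, longer arguments give sharper or uniform estimates \citep{buchanan,xu,terjek}. In particular, \citet{terjek} also start from the kernel as a quadratic form in the output weights. They apply the Hanson--Wright inequality and then estimate the backpropagation matrices, two steps that the identity in law makes unnecessary here.

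\textbf{Ideas Used in This Paper.}
Our induction follows the forward analysis of \citet{daniely}, with one inner product for each row of the mask as in \citet{yw}. The square-root continuity estimate for the ReLU derivative is used by \citet{arora}. The Gaussian integral \eqref{eq:wedge} appears in \citet{hand} and contains the arc-cosine formulas of \citet{cho}. Random probe vectors are familiar from trace estimation \citep{hutchinson} and forward-mode differentiation \citep{baydin}, and \citet{hanin} study gradients at a single input by pushing a vector through the layers. The identity in law is a standard consequence of the singular value decomposition. Our contribution is to use it, with polarization, to remove the backward pass from the NTK analysis. We know of no earlier proof that does so.

\section{PRELIMINARIES}

\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\odot$ for the entrywise product. The symbol $\widetilde\Omega$ hides logarithmic factors. Put $\dot\sigma(t)=\mathbb I(t>0)$, so that the ReLU is $\sigma(t)=\dot\sigma(t)\,t$. Both functions act entrywise on vectors.

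\subsection{Problem Formulation}

The model is that of \citet{yw}. Fix $L\ge1$, $\alpha\in(0,1]$ and dimensions $d_0,\dots,d_L$, and let $d_{L+1}=1$. For $h\in[L+1]$, the weights $W^{(h)}\in\R^{d_h\times d_{h-1}}$ have standard Gaussian entries. The mask $m^{(h)}$ has the same shape. All entries of $m^{(1)}$ equal $1$, and for $h\ge2$ the entries of $m^{(h)}$ have law $\alpha^{-1/2}\,\mathrm{Bernoulli}(\alpha)$. All these variables are independent. Starting from $g^{(0)}(x)=x$, set
\begin{equation}\label{eq:net}
f^{(h)}(x)=(W^{(h)}\odot m^{(h)})\,g^{(h-1)}(x),\qquad
g^{(h)}(x)=\sqrt{2/d_h}\;\sigma(f^{(h)}(x)).
\end{equation}
The output is $f=f^{(L+1)}$, and the pruned NTK is
\[
\widetilde\Theta(x,x')=\sum_{h=1}^{L+1}\left\langle\frac{\partial f(x)}{\partial W^{(h)}},\frac{\partial f(x')}{\partial W^{(h)}}\right\rangle .
\]
As in backpropagation, all derivatives are defined by the chain rule with $\dot\sigma$ as the derivative of $\sigma$.

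To define the dense limit, let $\Sigma^{(0)}(x,x')=\ip{x,x'}$. For $h\in[L]$, take a centered Gaussian pair $(y,y')$ with variances $\Sigma^{(h-1)}(x,x)$, $\Sigma^{(h-1)}(x',x')$ and covariance $\Sigma^{(h-1)}(x,x')$, and put
\[
\Sigma^{(h)}(x,x')=2\,\E[\sigma(y)\sigma(y')],\qquad
\dot\Sigma^{(h)}(x,x')=2\,\E[\dot\sigma(y)\dot\sigma(y')].
\]
When the variances are $1$ and the covariance is $\rho$, we call these two quantities $\kappa(\rho)$ and $\dot\kappa(\rho)$. Both lie in $[0,1]$ and equal $1$ at $\rho=1$. The limiting kernel is
\[
\Theta_\infty=\sum_{h=1}^{L+1}\Sigma^{(h-1)}\prod_{k=h}^{L}\dot\Sigma^{(k)} .
\]

Multiplying one input by $\lambda\ge0$ multiplies both $\widetilde\Theta$ and $\Theta_\infty$ by $\lambda$. \emph{In the proofs we therefore assume $\|x\|=\|x'\|=1$.} On unit vectors, $\Sigma^{(h)}(x,x)=1$, $\Sigma^{(h)}=\kappa(\Sigma^{(h-1)})$ and $\dot\Sigma^{(h)}=\dot\kappa(\Sigma^{(h-1)})$.

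\section{MAIN RESULTS}

\textbf{Asymptotic Limit.}
At infinite width, pruning changes the kernel by at most a constant factor.

\begin{theorem}[Limit of the pruned NTK]\label{thm:limit}
Fix $L$, $\alpha$ and $x,x'\in\R^{d_0}$. As the widths tend to infinity sequentially, $\widetilde\Theta(x,x')$ tends to $\Theta_\infty(x,x')$ in probability. That is, for every $t>0$,
\[
\limsup_{d_L\to\infty}\cdots\limsup_{d_1\to\infty}\ \Pr\big[\,|\widetilde\Theta(x,x')-\Theta_\infty(x,x')|>t\,\big]=0 .
\]
If the masks are not rescaled, and so take values in $\{0,1\}$, the limit is $\alpha^L\Theta_\infty(x,x')$.
\end{theorem}

\textbf{Non-Asymptotic Bound.}
The limit follows from the main theorem, which is quantitative.

\begin{theorem}[Finite-width bound for the pruned NTK]\label{thm:main}
Let $\eps,\delta\in(0,1)$ and $C=200\cdot144^2$. Suppose that
\begin{equation}\label{eq:width}
d_h\ \ge\ C\,\frac{L^6}{\alpha\eps^4}\,\log\frac{72\,L\,d_{h+1}}{\delta}\qquad\text{for all }h\in[L].
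\end{equation}
Then for any $x,x'\in\R^{d_0}$ of norm at most $1$, with probability at least $1-\delta$ over the weights and masks,
\[
|\widetilde\Theta(x,x')-\Theta_\infty(x,x')|\le(L+1)\eps .
\]
\end{theorem}

\begin{remark}
This contains Theorem 3.5 of \citet{yw} and the full version in their supplement. The full version requires $d_h$ to exceed three terms. Up to absolute constants, \eqref{eq:width} is the first of them, with the same single logarithm.
\end{remark}

\begin{remark}
A width of order $1/\alpha$ is necessary. If $d_L\le1/(2\alpha)$, then with probability at least $1/2$ every output weight is pruned and $\widetilde\Theta=0$. However, $\Theta_\infty(x,x)=L+1$ for a unit vector $x$.
\end{remark}

\section{THE ASYMPTOTIC LIMIT}

\begin{proof}[Proof of Theorem~\ref{thm:limit}, given Theorem~\ref{thm:main}]
Choose $\eps,\delta\in(0,1)$ with $(L+1)\eps\le t$. The threshold for $d_h$ in \eqref{eq:width} involves no width except $d_{h+1}$, which is fixed while $d_h\to\infty$. So the iterated upper limit is at most $\delta$, and $\delta$ is arbitrary. Undoing the rescaling multiplies each of $L$ masks by $\sqrt\alpha$. By homogeneity this multiplies the gradient by $\alpha^{L/2}$ and the kernel by $\alpha^L$.
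\end{proof}

\section{THE NON-ASYMPTOTIC BOUND}

We first follow the activations, and their derivatives in a random direction, through the network. We then transfer the result to the gradient.

\subsection{Analyzing the Forward Propagation}

Let $V^{(1)},\dots,V^{(L)}$ be a copy of $W^{(1)},\dots,W^{(L)}$, independent of all weights and masks. Let $z^{(h)}$ and $u^{(h)}$ be the derivatives of $f^{(h)}$ and $g^{(h)}$ with respect to the weights, in the direction $L^{-1/2}(V^{(1)},\dots,V^{(L)})$. By the chain rule, $u^{(0)}=0$ and
\begin{equation}\label{eq:tangent}
\begin{aligned}
z^{(h)}(x)&=(W^{(h)}\odot m^{(h)})\,u^{(h-1)}(x)+L^{-1/2}(V^{(h)}\odot m^{(h)})\,g^{(h-1)}(x),\\
u^{(h)}(x)&=\sqrt{2/d_h}\;\dot\sigma(f^{(h)}(x))\odot z^{(h)}(x).
\end{aligned}
\end{equation}
We compare inner products of the vectors $u^{(h)}$ with the kernels
\[
T^{(0)}=0,\qquad T^{(h)}=\dot\Sigma^{(h)}\cdot\big(T^{(h-1)}+\Sigma^{(h-1)}/L\big).
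\]
Unrolling this recursion gives $|T^{(h)}|\le h/L$ and
\begin{equation}\label{eq:theta}
\Theta_\infty=\Sigma^{(L)}+L\,T^{(L)} .
\end{equation}

Neuron $i$ of layer $h+1$ sees vectors $p,q\in\R^{d_h}$ through the masked inner product
\[
\ip{p,q}_i=\sum_{j=1}^{d_h}\big(m^{(h+1)}_{ij}\big)^2p_jq_j .
\]
Set $\gamma=\eps/(12L)$ and $\eta=\gamma^2/L=\eps^2/(144L^3)$. For $0\le h\le L$, let $\mathcal A^h$ be the event that, for all $i\in[d_{h+1}]$ and $a,b\in\{x,x'\}$,
\begin{align}
\big|\ip{g^{(h)}(a),g^{(h)}(b)}_i-\Sigma^{(h)}(a,b)\big|&\le h\eta,\label{eq:A}\\
\big|\ip{g^{(h)}(a),u^{(h)}(b)}_i\big|&\le 2h\eta,\label{eq:B}\\
\big|\ip{u^{(h)}(a),u^{(h)}(b)}_i-T^{(h)}(a,b)\big|&\le 6h\gamma.\label{eq:C}
\end{align}

\begin{proposition}\label{prop:forward}
Under \eqref{eq:width}, $\Pr[\mathcal A^L]\ge1-\delta/3$.
\end{proposition}

The induction step uses one lemma for the means and one for the fluctuations. Both are short calculations, given in full in Appendix~\ref{app}.

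\begin{lemma}[A single neuron]\label{lem:neuron}
Let $(y,y',z,z')$ be a centered Gaussian vector and $G=2\dot\sigma(y)\dot\sigma(y')$. Suppose that, for some $\rho\in[-1,1]$ and $s\in[0,1/2]$,
\[
|\E y^2-1|,\ |\E y'^2-1|,\ |\E yy'-\rho|\le s,\qquad |\E yz'|,\ |\E y'z'|\le2s,\qquad \E z^2,\ \E z'^2\le2 .
\]
Then
\[
\text{(i) }|\E[Gyy']-\kappa(\rho)|\le s,\quad
\text{(ii) }|\E[Gyz']|\le2s+4s^2,\quad
\text{(iii) }|\E[Gzz']-\dot\kappa(\rho)\,\E zz'|\le5\sqrt s .
\]
\end{lemma}

\begin{lemma}[Masked averages]\label{lem:average}
Let $(\mu_j,G_j,p_j,q_j)$, $j\in[d]$, be independent tuples. Suppose that $0\le G_j\le2$, that $p_j$ and $q_j$ are centered Gaussians of variance at most $2$, and that $\mu_j\sim\alpha^{-1}\mathrm{Bernoulli}(\alpha)$ is independent of $(G_j,p_j,q_j)$. Then for $0<\eta\le1$,
\[
\Pr\bigg[\,\Big|\frac1d\sum_{j=1}^d\big(\mu_jG_jp_jq_j-\E[G_jp_jq_j]\big)\Big|>\eta\bigg]\le2\exp(-\alpha d\eta^2/200).
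\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:forward}]
The event $\mathcal A^0$ always holds, since the input layer is not pruned and $u^{(0)}=0$. It suffices to show that $\Pr[\mathcal A^{h-1}\setminus\mathcal A^h]\le\delta/(3L)$ for each $h\in[L]$. Condition on $W^{(k)},V^{(k)}$ for $k<h$ and on $m^{(k)}$ for $k\le h$. These determine whether $\mathcal A^{h-1}$ holds, and we assume that it does.

\emph{Covariances.} The vector $(f^{(h)}_j(a),z^{(h)}_j(a))_{a\in\{x,x'\}}$ is a linear function of the $j$-th rows of $W^{(h)}$ and $V^{(h)}$. These vectors are thus centered Gaussian and independent over $j\in[d_h]$, and they are independent of $m^{(h+1)}$. For $a,b\in\{x,x'\}$, write
\[
(y_j,y_j',z_j,z_j')=\big(f^{(h)}_j(a),f^{(h)}_j(b),z^{(h)}_j(a),z^{(h)}_j(b)\big),\qquad G_j=2\dot\sigma(y_j)\dot\sigma(y_j').
\]
With $g=g^{(h-1)}$ and $u=u^{(h-1)}$, equations \eqref{eq:net} and \eqref{eq:tangent} give
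\begin{equation}\label{eq:cov}
\E y_jy_j'=\ip{g(a),g(b)}_j,\quad
\E y_jz_j'=\ip{g(a),u(b)}_j,\quad
\E z_jz_j'=\ip{u(a),u(b)}_j+\tfrac1L\ip{g(a),g(b)}_j .
\end{equation}
These are the quantities that $\mathcal A^{h-1}$ controls, for every pair $(a,b)$, including $a=b$. In particular,
\begin{equation}\label{eq:zz}
\big|\E z_jz_j'-\big(T^{(h-1)}+\Sigma^{(h-1)}/L\big)(a,b)\big|\le6(h-1)\gamma+\eta\le1,
\end{equation}
so all variances are at most $2$.

\emph{Means.} Lemma~\ref{lem:neuron} therefore applies to each $j$, with $\rho=\Sigma^{(h-1)}(a,b)$ and $s=(h-1)\eta\le\gamma^2$. We have $4s^2\le4L^2\eta^2\le\eta$ and $2\eta\le\gamma$. Using \eqref{eq:zz} and $0\le\dot\kappa\le1$ in the last line, we obtain
\begin{align*}
|\E[G_jy_jy_j']-\Sigma^{(h)}(a,b)|&\le s=h\eta-\eta,\\
|\E[G_jy_jz_j']|&\le2s+4s^2\le2h\eta-\eta,\\
|\E[G_jz_jz_j']-T^{(h)}(a,b)|&\le5\gamma+6(h-1)\gamma+\eta\le6h\gamma-\eta .
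\end{align*}

\emph{Fluctuations.} The inner products in \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:C} equal
\[
\frac1{d_h}\sum_{j=1}^{d_h}\big(m^{(h+1)}_{ij}\big)^2G_jp_jq_j,\qquad\text{with }(p_j,q_j)=(y_j,y_j'),\ (y_j,z_j'),\ (z_j,z_j')\text{ respectively.}
\]
Hence $\mathcal A^h$ holds if each of these averages is within $\eta$ of its mean. There are at most $12d_{h+1}$ of them. By Lemma~\ref{lem:average} and \eqref{eq:width}, the probability of failure is at most $24d_{h+1}\exp(-\alpha d_h\eta^2/200)\le\delta/(3L)$.
\end{proof}

\subsection{Replacing the Backward Propagation}

\begin{lemma}[Transposition]\label{lem:transpose}
Let $B$ be a random $n\times N$ matrix. Let $w\in\R^n$ and $v\in\R^N$ be standard Gaussian vectors, each independent of $B$. Then $\|B^\top w\|^2$ and $\|Bv\|^2$ have the same distribution.
\end{lemma}

\begin{proof}
Condition on $B$, and let $\lambda_k$ be its nonzero singular values. By the singular value decomposition and rotation invariance, both variables have the law of $\sum_k\lambda_k^2\xi_k^2$, with independent standard Gaussians $\xi_k$.
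\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w,m\in\R^{d_L}$ be the single rows of $W^{(L+1)}$ and $m^{(L+1)}$, so that $f(a)=\ip{w,m\odot g^{(L)}(a)}$. Let $J(a)$ be the Jacobian of $m\odot g^{(L)}(a)$ with respect to $(W^{(1)},\dots,W^{(L)})$, and let $v$ list the entries of $(V^{(1)},\dots,V^{(L)})$. Both $w$ and $v$ are independent of $(J(x),J(x'))$. The chain rule gives $J(a)v=\sqrt L\;m\odot u^{(L)}(a)$ and
\begin{equation}\label{eq:split}
\widetilde\Theta(x,x')=\ip{g^{(L)}(x),g^{(L)}(x')}_1+\ip{J(x)^\top w,J(x')^\top w}.
\end{equation}
Define
\[
B_\pm=J(x)\pm J(x'),\qquad
t_\pm=L\big(T^{(L)}(x,x)+T^{(L)}(x',x')\pm2T^{(L)}(x,x')\big).
\]
On $\mathcal A^L$, by \eqref{eq:C}, each $\ip{J(a)v,J(b)v}$ is within $6L^2\gamma=L\eps/2$ of $LT^{(L)}(a,b)$. So $\|B_\pm v\|^2$ is within $2L\eps$ of the deterministic number $t_\pm$. For each sign separately, Lemma~\ref{lem:transpose} and Proposition~\ref{prop:forward} now give
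\[
\Pr\Big[\,\big|\|B_\pm^\top w\|^2-t_\pm\big|>2L\eps\Big]
=\Pr\Big[\,\big|\|B_\pm v\|^2-t_\pm\big|>2L\eps\Big]\le\delta/3 .
\]
With probability at least $1-\delta$, neither of the two events on the left occurs and $\mathcal A^L$ holds. In that case the second term of \eqref{eq:split}, which equals $\frac14(\|B_+^\top w\|^2-\|B_-^\top w\|^2)$, is within $L\eps$ of $\frac14(t_+-t_-)=LT^{(L)}(x,x')$. By \eqref{eq:A}, the first term is within $L\eta\le\eps$ of $\Sigma^{(L)}(x,x')$. Comparing with \eqref{eq:theta} completes the proof.
\end{proof}

\begin{remark}
\citet{yw} state their asymptotic theorem for a kernel whose backward pass uses an independent copy of the weights. The proof covers that kernel too. Use the copy for $w$ and for $W^{(h)}$ in \eqref{eq:tangent}, and define $J(a)$ by $J(a)v=\sqrt L\;m\odot u^{(L)}(a)$. In the induction, condition also on the earlier layers of the copy. The middle covariance in \eqref{eq:cov} becomes zero, and every estimate remains valid.
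\end{remark}

\section{DISCUSSION AND FUTURE WORK}

\citet{yw} asked whether the backward pass really needs a width of order $1/\alpha^2$. It does not. In the proof above, $\alpha$ enters only through Lemma~\ref{lem:average}, where it reduces the effective sample size from $d_h$ to $\alpha d_h$.

We have kept the original dependence on $L$ and $\eps$ and do not claim that it is optimal. The power $\eps^{-4}$ comes from the square root in Lemma~\ref{lem:neuron}(iii), and tracking angles in place of covariances might improve it. Like the original theorem, ours concerns a fixed pair of inputs at initialization and masks that are independent of the weights. Pruning by magnitude or by gradient would need further ideas.

\appendix
\section{SUPPLEMENTARY PROOFS}\label{app}

\subsection{Proof of Lemma~\ref{lem:neuron}: A Single Neuron}

\begin{proof}
Write each of the four variables as a linear form $p=\sum_kp_k\xi_k$ in a standard Gaussian vector $\xi\in\R^4$. Identify $p$ with its coefficient vector, so that $\E pq=\ip{p,q}$. Let $\phi\in[0,\pi]$ be the angle between $y$ and $y'$, and choose orthonormal coordinates in which
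\[
y/\|y\|=(\cos\tfrac\phi2,\ \sin\tfrac\phi2,\ 0,\ 0),\qquad
y'/\|y'\|=(\cos\tfrac\phi2,\ -\sin\tfrac\phi2,\ 0,\ 0).
\]
Write $(\xi_1,\xi_2)=R(\cos\psi,\sin\psi)$, where $\E R^2=2$ and $\psi$ is uniform on $(-\pi,\pi]$ and independent of $R$. Then $G=2\,\mathbb I(|\psi|<(\pi-\phi)/2)$ almost surely, so
\[
\E G=1-\frac\phi\pi,\qquad \E[G\cos2\psi]=\frac{\sin\phi}\pi,\qquad \E[G\sin2\psi]=0 .
\]
Now $\xi_1^2,\xi_2^2=R^2(1\pm\cos2\psi)/2$ and $\xi_1\xi_2=R^2\sin(2\psi)/2$, while $\xi_3,\xi_4$ are independent of $(R,\psi)$. Hence for all linear forms $p,q$,
\begin{equation}\label{eq:wedge}
\E[Gpq]=\Big(1-\frac\phi\pi\Big)\ip{p,q}+\frac{\sin\phi}\pi\,(p_1q_1-p_2q_2).
\end{equation}
For every angle in $[0,\pi]$, the two coefficients are nonnegative and their sum is at most $1$.

(i) Let $r=\|y\|\|y'\|$ and $c=\ip{y,y'}=r\cos\phi$, so that $|r-1|\le s$ and $|c-\rho|\le s$. By \eqref{eq:wedge},
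\[
\E[Gyy']=\Big(1-\frac\phi\pi\Big)c+\frac{\sin\phi}\pi\,r=\max_{t\in[0,\pi]}\Big[\Big(1-\frac t\pi\Big)c+\frac{\sin t}\pi\,r\Big],
\]
because the bracket has derivative $r(\cos t-\cos\phi)/\pi$. The same formula with $(c,r)=(\rho,1)$ gives $\kappa(\rho)$. For each $t$ the two brackets differ by at most $s$, and hence so do their maxima.

(ii) We have $y_1z_1'-y_2z_2'=(\|y\|/\|y'\|)\ip{y',z'}$, and $\|y\|/\|y'\|\le\sqrt{(1+s)/(1-s)}\le1+2s$. So \eqref{eq:wedge} gives $|\E[Gyz']|\le2s(1+2s)$.

(iii) Pairing $z'$ with $y/\|y\|\pm y'/\|y'\|$ shows that $2\cos\frac\phi2\,|z_1'|$ and $2\sin\frac\phi2\,|z_2'|$ are at most $4s/\sqrt{1-s}\le6s$. Therefore $\sin\phi\,|z_k'|\le6s$ for $k=1,2$. Since $|z_1|+|z_2|\le2$, the last term of \eqref{eq:wedge} for $(p,q)=(z,z')$ has absolute value at most $12s/\pi\le3\sqrt s$.

For the first term, let $\phi_0=\arccos\rho$, so that $\dot\kappa(\rho)=1-\phi_0/\pi$. Then
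\[
2s\ge|1-r|+|c-\rho|\ge|\cos\phi-\cos\phi_0|
=2\sin\frac{\phi+\phi_0}2\,\sin\frac{|\phi-\phi_0|}2
\ge2\sin^2\frac{\phi-\phi_0}2\ge2\Big(\frac{\phi-\phi_0}\pi\Big)^2 .
\]
Thus $1-\phi/\pi$ is within $\sqrt s$ of $\dot\kappa(\rho)$. As $|\ip{z,z'}|\le2$, the total error is at most $3\sqrt s+2\sqrt s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:average}: Masked Averages}

\begin{theorem}[{Bernstein's inequality; \citealp[Theorem 2.10]{blm}}]
Let $X_1,\dots,X_d$ be independent real random variables and let $\nu,c>0$. Suppose that $\sum_j\E|X_j|^k\le\frac{k!}2\nu c^{k-2}$ for all integers $k\ge2$. Then for every $t>0$,
\[
\Pr\Big[\,\Big|\sum_j(X_j-\E X_j)\Big|\ge\sqrt{2\nu t}+ct\Big]\le2e^{-t}.
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Let $X_j=\mu_jG_jp_jq_j$, so that $\E X_j=\E[G_jp_jq_j]$. By Cauchy--Schwarz, $\E|p_jq_j|^k\le2^k(2k-1)!!\le4^kk!/2$. Since $\E\mu_j^k=\alpha^{1-k}$ and $G_j\le2$, we get $\E|X_j|^k\le\alpha^{1-k}8^kk!/2$. Bernstein's inequality thus applies with $\nu=64d/\alpha$ and $c=8/\alpha$. For $t=\alpha d\eta^2/200$, its threshold is $0.8\,d\eta+0.04\,d\eta^2\le d\eta$.
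\end{proof}

\end{document}
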